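# Decodable Two-Source Extractors and Training Sequences that Tolerate Errors

Claude

*Autonomous unpublished manuscript*

## I. Introduction

A machine that builds on earlier learning inherits the mistakes of that learning. Angluin, Gasarch and Smith [1] proved that certain sets of recursive functions can be identified only by a machine that first receives programs for other functions, a *training sequence*. Their basic example is a pair in which the first function is constant and the constant is a program for the second. They asked what happens when the supplied program has errors, and in particular whether the number of errors must then double. They also asked whether the theory has a counterpart in Valiant's model [25].

The two questions belong together. In Valiant's model a learned program is only approximately correct, and only under an unknown distribution. That distribution may avoid the inputs on which the trainer placed the useful information, and the errors may fall on the most informative inputs that remain.

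We show that a single Boolean function, the *lesson*, overcomes both obstacles. Fix a constant $0<\gamma<1/2$. To every circuit $C$ we assign a lesson, deterministically and in polynomial time, so that the following hold.

1. The lessons are learnable in polynomial time under every distribution.
2. Suppose a program agrees with the lesson with probability $1/2+\gamma$ under *some* distribution, each of whose points has probability below a fixed inverse polynomial. From this program and unlabeled samples, one can compute in polynomial time a list of circuits that contains $C$ with high probability.
3. Under an arbitrary distribution, a program with error $\eta$ on the lesson lets a polynomial time learner reach error $\eta/(1-2\gamma)+\epsilon$ on $C$. If one-way functions exist, no Boolean lessons achieve a factor below 1.

The distribution and the errors may be chosen with full knowledge of the circuit and the lesson. The trainer and the learner share no random string or advice.

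These statements rest on our main theorem, which concerns randomness extraction. Write $g_k(x)$ for the value at $x$ of the lesson for the circuit with description $k$. For (2) to hold, only polynomially many $g_k$ can be biased on any one set of polynomially many points. In other words, $g$ must be a *two-source extractor* [9] for logarithmic entropy, and so a bipartite Ramsey graph with polylogarithmic homogeneous sets. Explicit objects of this kind were sought for decades. Li [18] obtained them, following Chattopadhyay and Zuckerman [8] and Ben-Aroya, Doron and Ta-Shma [3]. A learner needs more, since it has to *find* the biased $g_k$ among exponentially many candidates. Theorem 5 gives, for every constant error, an explicit two-source extractor for logarithmic entropy together with a deterministic polynomial time algorithm that finds them all.

In the language of codes, this is a binary code of exponential length that can be list decoded from *any* set of positions of a fixed polynomial size, even if a $1/2-\gamma$ fraction of those positions are wrong. We know of no earlier code with this property. The decoder of Goldreich and Levin [11] chooses its own positions. The extractor codes of Ta-Shma and Zuckerman [24] come from seeded extractors, and so concern agreement averaged over all positions. The binary erasure codes of [4] come without a decoding algorithm.

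The closest earlier work on learning is that of Rivest and Sloan [22], who teach an arbitrary circuit with one lesson for each gate, each learned to high accuracy. Universal learners trained on chains of thought [16,20] likewise receive a label for each step of a computation. Karchmer [17] separates learning with and without side information for a particular task, under a noisy parity assumption. Our lessons, like those of [1], encode the target. Whether context can help without such encoding is a different question, studied in [6].

The construction follows the architecture of [3,8], and we use Li's non-malleable extractors as a black box. The decoding rests on two further points. First, at logarithmic entropy the exceptional seeds in the analysis of [3,8] can be computed from the data. Second, the sampler can be replaced by one that recovers the message from those seeds, and whose seed length does not grow with its output length in the range we need. We build that sampler from the codes of Parvaresh and Vardy [21], using the argument of Guruswami, Umans and Vadhan [13].

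The lesson and the degrees of our polynomials depend on $\gamma$. Section VII treats inverse polynomial $\gamma$, in polynomial time for independent errors and in quasi-polynomial time for adversarial ones.

## II. Definitions, Notation, Tools and an Example

Boolean functions take the values $\pm1$, and $\mathrm{sgn}(0)=1$. Logarithms are to base 2, and $[t]=\{1,\dots,t\}$. A *point* is a string $x\in\{0,1\}^n$ and a *message* is a string $k\in\{0,1\}^s$, where $n,s\ge1$. Unless stated otherwise, $N=n+s$. All algorithms are given these lengths. For a set $T$ of points, $\mathbf E_T$ denotes the average over $T$. The *density* of $J\subseteq\{0,1\}^e$ is $|J|/2^e$. A distribution has *min-entropy* $\kappa$ if no outcome has probability above $2^{-\kappa}$. Closeness of distributions refers to statistical distance.

Convention: Every message $k$ describes a circuit $C_k$ with $n$ inputs, in a standard encoding that allows padding. Malformed strings describe a constant.

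Definition: If $D$ is a distribution on labeled examples $(x,y)$, then $\mathrm{err}_D(f)=\Pr_D[f(x)\neq y]$. A *preamble* is a Boolean function $h$ on $\{0,1\}^n$ that the learner may evaluate at unit cost. It is arbitrary, but is fixed before the learner's samples are drawn.

Example: The obvious lesson uses the first $O(\log s)$ bits of $x$ as an address and returns that bit of an error correcting encoding of $k$. It conveys only one bit under a distribution that fixes the address, although such a distribution can have almost full entropy. The parity lesson $(-1)^{k\cdot x}$, with $s=n$, also fails. On a subspace of dimension $n/2$ it is identically 1 for $2^{n/2}$ messages.

We use three known constructions. Each is computable in polynomial time.

FACT A [13, Theorem 1.5]. There is an integer constant $A\ge1$ such that, for all $\ell\ge 2e$ and $0<\eta<1/2$, there is a function $\mathrm{Ext}$ with an $\ell$-bit input, a seed of at most $A\log(\ell/\eta)$ bits, and an $e$-bit output, having the following property. If the input has min-entropy $2e$ and the seed is independent and uniform, then the output is $\eta$-close to uniform.

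FACT B [2,26]. For every $0<\beta\le1/2$ there are constants $B$ and $\alpha>0$ with the following property. For all large $u$ there are $v$, with $\alpha u\le v\le u$, and $\Gamma:\{0,1\}^u\times[B]\to\{0,1\}^v$ such that
$$|\Gamma(U\times[B])|>2^{(1-\beta)v}\qquad\text{whenever }|U|\ge2^{u/3}.$$

This is the somewhere condenser from entropy rate $1/3$ to rate $1-\beta/2$, applied to the uniform distribution on $U$.

Definition: A family of Boolean functions $\chi_j$ on $\{0,1\}^n$, indexed by *seeds* $j\in\{0,1\}^d$, is a *$w$-non-malleable extractor* for min-entropy $\kappa$ with error $\theta$ if the following holds. Let $x$ have min-entropy $\kappa$, let $j$ be independent and uniform, and let $\phi_1,\dots,\phi_w$ be maps from seeds to seeds with no fixed points. Then
$$\big(\chi_j(x),\ \chi_{\phi_1(j)}(x),\dots,\chi_{\phi_w(j)}(x),\ j\big)$$
is $\theta$-close to the same tuple with its first entry replaced by an independent uniform sign.

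FACT C [18, Theorem 1.10 and Section 7.2]. For every constant $w$ and all $0<\theta<1/2$, there is a $w$-non-malleable extractor with error $\theta$ in which the integers $d$ and $\kappa$ are $O(\log(n/\theta))$.

## III. Recovering a Message from Its Samples

In this section we associate many short strings with each message. If a noticeable fraction of them lie in a given sparse set, the message can be recovered from that set. It will be essential that the constant $\beta$ below does not depend on the ratio of $e$ to $v$.

LEMMA 1. There is an absolute constant $0<\beta\le1/2$ such that, for all large $v$ and all $1\le s,e\le2^{\beta v}$, there is a function
$$\mathrm{Samp}:\{0,1\}^s\times\{0,1\}^v\to\{0,1\}^e,$$
computable in time $\mathrm{poly}(s,e,v)$, with the following property. Given $J\subseteq\{0,1\}^e$ of density at most $2^{-v}$, one can compute deterministically, in time $2^{O(e+v)}$, a list containing every $k$ such that
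$$\Pr_a[\mathrm{Samp}(k,a)\in J]>2^{-\beta v}.$$

Proof: Put $\beta=1/(12A+10)$, $p=\lfloor2\beta v\rfloor$ and $L=2^p$. For large $v$ we have $L\ge3\cdot2^{\beta v}$, and so $s,e\le L$. Put $q=L^5$ and $M=\lceil2e/p\rceil$. Construct the field $\mathbb F_q$ and an irreducible polynomial $P$ of degree $s$ over it. In characteristic 2 this takes deterministic polynomial time [23].

Regard the bits of $k$ as the coefficients of a polynomial $f\in\mathbb F_q[X]$ of degree less than $s$. For $0\le i<M$ let $f_i=f^{L^i}\bmod P$. For $\omega\in\mathbb F_q$ let
$$\pi_k(\omega)=(f_0(\omega),\dots,f_{M-1}(\omega)).$$
This is a string of $\ell=5pM$ bits, where $2e\le\ell\le10e+5p\le15L$.

Take $\mathrm{Ext}$ from Fact A with error $1/L$. Its seed $\sigma$ has at most $A\log(15L^2)\le6Ap$ bits. A pair $(\omega,\sigma)$ therefore has at most $(6A+5)p\le v$ bits. Read such a pair from $a$, ignoring any remaining bits, and define
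$$\mathrm{Samp}(k,a)=\mathrm{Ext}(\pi_k(\omega),\sigma).$$

Given $J$, find by exhaustive search the set
$$W=\{\pi\in\mathbb F_q^M\mid\Pr_\sigma[\mathrm{Ext}(\pi,\sigma)\in J]>2/L\}.$$
The density of $J$ is at most $1/L$. Hence $|W|<2^{2e}$, for otherwise the uniform distribution on $W$ would violate Fact A. Since $L^M\ge2^{2e}$, linear algebra yields a nonzero $Q\in\mathbb F_q[Y_0,\dots,Y_{M-1}]$, of degree less than $L$ in each variable, that vanishes on $W$. Let
$$Q^*(Y)=Q(Y,Y^L,\dots,Y^{L^{M-1}}).$$
Distinct monomials of $Q$ become distinct powers of $Y$. Thus $Q^*$ is nonzero, and its degree is less than $L^M\le2^{2e+p}$. Find its roots in the field $\mathbb F_q[X]/(P)$, which can be done deterministically in characteristic 2 [5]. List the roots that represent messages. The total time is $2^{O(e+v)}$.

Suppose $\pi_k(\omega)\in W$ for at least $q/L=L^4$ values of $\omega$. These values are roots of $Q(f_0(X),\dots,f_{M-1}(X))$, whose degree is less than $MLs\le2L^3\le L^4$. So that polynomial is zero. Reducing modulo $P$ gives $Q^*(f)=0$, and $k$ is listed. Consequently every unlisted $k$ satisfies
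$$\Pr_a[\mathrm{Samp}(k,a)\in J]\le1/L+2/L\le2^{-\beta v}.$$
☒

## IV. A Decodable Two-Source Extractor

The lesson will be a majority of votes, each a product of functions $\chi_j$ whose seeds are selected by the message. The decoder first looks for seeds that behave abnormally on the given points.

Definition: Fix a $w$-non-malleable extractor, a number $0<\rho<1$ and a set $T$ of points. A seed $j$ is *suspect* if there is a possibly empty set $S$ of at most $w$ other seeds such that
$$\Big|\mathbf E_T\,\chi_j\prod_{j'\in S}\chi_{j'}\Big|>\rho.$$

The next lemma is a form of an observation in [8].

LEMMA 2. If $|T|\ge2^\kappa$, the suspect seeds have density at most $2\theta/\rho$. Moreover, if $\kappa<n$, then $2^{-d}\le2\theta/\rho$.

Proof: For each suspect $j$ choose a witnessing set $S_j$, and let $\phi_1(j),\dots,\phi_{|S_j|}(j)$ enumerate it. Define all other values $\phi_i(j)$ arbitrarily, subject to $\phi_i(j)\ne j$.

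Consider the following test on a tuple $(b_0,\dots,b_w,j)$. If $j$ is not suspect, its value is 0. Otherwise its value is $b_0b_1\cdots b_{|S_j|}$ times the sign of the witnessing average. For $x$ uniform on $T$, the test has expectation at least $\rho$ times the density of the suspects. When $b_0$ is replaced by an independent sign, the expectation is 0. The test takes values in $[-1,1]$, so these expectations differ by at most $2\theta$.

For the last assertion, fix a seed $j$ and a set $T$ of $2^{n-1}$ points on which $\chi_j$ is constant. Then $j$ is suspect, and the first assertion applies. ☒

Definition: Random signs $\xi_1,\dots,\xi_t$ are *$w$-typical* if there is a set $I\subseteq[t]$, omitting at most $t^{1/3}$ indices, such that
$$\Big|\mathbf E\prod_{i\in S}\xi_i\Big|\le t^{-w}\qquad\text{for all }S\subseteq I\text{ with }1\le|S|\le w.$$
Boolean functions are *$w$-typical on $T$* if their values at a uniform point of $T$ are $w$-typical.

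LEMMA 3. For every constant $w\ge1$ there is a constant $c$ such that the following holds for all large $N\ge n+s$. There are a number $t$, with $N\le t\le N^c$, and Boolean functions $\xi_{k,1},\dots,\xi_{k,t}$ for each message $k$, uniformly computable in time $\mathrm{poly}(N)$. There is also a deterministic algorithm that, given a set $T$ of at least $N^c$ points, outputs in time $\mathrm{poly}(N,|T|)$ a list $\Lambda(T)$ of at most $N^c$ messages. For every $k\notin\Lambda(T)$, the functions $\xi_{k,1},\dots,\xi_{k,t}$ are $w$-typical on $T$.

Proof: Take $\beta$ from Lemma 1, and then $B$ and $\alpha$ from Fact B. All three are absolute constants. Let $u=\lceil(\log N)/(\alpha\beta)\rceil$, and take $v$ and $\Gamma$ from Fact B. Then $2^{\beta v}\ge N$. Put
$$t=2^u,\qquad b=u+\lceil\log B\rceil,\qquad\rho=t^{-w},\qquad\theta=\rho\,2^{-b-v-1}.$$
Take from Fact C a $Bw$-non-malleable extractor with error $\theta$. Its parameters $d$ and $\kappa$ are $O(\log N)$. We will choose $c$ so that $N^c>2^\kappa$.

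If $\kappa\ge n$, there is no set $T$ of the required size, and we may take every $\xi_{k,i}$ to be constant. So assume $\kappa<n$. Lemma 2 gives $d\ge b+v$. Put $e=d-b$. For large $N$ we have $s,e\le N\le2^{\beta v}$, so Lemma 1 supplies $\mathrm{Samp}$.

Identify $[t]$ with $\{0,1\}^u$. For $i\in[t]$ and $z\in[B]$, write the pair $(i,z)$ in $b$ bits, and define
$$j(k,i,z)=\big(i,\ z,\ \mathrm{Samp}(k,\Gamma(i,z))\big)\in\{0,1\}^d,\qquad\xi_{k,i}=\prod_{z\in[B]}\chi_{j(k,i,z)}.$$
For a fixed $k$, these $tB$ seeds are distinct.

Given $T$, the algorithm finds the suspect seeds by trying every $j$ and every set of at most $Bw$ other seeds. There are only $N^{O(1)}$ such choices. Let $J\subseteq\{0,1\}^e$ consist of the last $e$ bits of the suspect seeds. By Lemma 2,
$$|J|\le2^d\cdot2\theta/\rho=2^{e-v}.$$
The algorithm outputs the list that Lemma 1 produces from $J$. Since $e+v=O(\log N)$, the bounds on time and list size hold for a suitable $c$.

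Suppose $k$ is not listed. Then the set $\{a\mid\mathrm{Samp}(k,a)\in J\}$ has at most $2^{(1-\beta)v}$ elements. By Fact B, fewer than $t^{1/3}$ indices $i$ have $\Gamma(i,z)$ in this set for every $z$. Let $I$ consist of the other indices. For each $i\in I$, at least one of the seeds $j(k,i,z)$ is not suspect.

If $S\subseteq I$ and $1\le|S|\le w$, then $\prod_{i\in S}\xi_{k,i}$ is a product of the functions $\chi_j$ for at most $Bw$ distinct seeds, one of which is not suspect. Its average over $T$ is therefore at most $\rho=t^{-w}$ in absolute value. ☒

It remains to record the familiar fact that a majority of typical votes is nearly unbiased. Majority plays the same role in [3].

LEMMA 4. For every $\gamma>0$ there is a $w$ such that, whenever $t\ge w$ and $\xi_1,\dots,\xi_t$ are $w$-typical,
$$\big|\mathbf E\,\mathrm{sgn}(\xi_1+\dots+\xi_t)\big|<\gamma.$$

Proof: Suppose there is a counterexample for every $w$. In each one let $Z=|I|^{-1/2}\sum_{i\in I}\xi_i$. Fix $r$, and expand $\mathbf EZ^r$ for $w\ge r$. A product in which each index occurs an even number of times has expectation 1. Every other product has expectation at most $t^{-w}$ in absolute value. So $\mathbf EZ^r$ differs from its value for independent uniform signs by at most $t^{r/2-w}$.

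As $w\to\infty$, also $|I|\to\infty$, and each moment of $Z$ tends to that of the standard normal law. By the method of moments, $Z$ converges in distribution to that law. Restoring the omitted terms changes $Z$ by at most $t^{1/3}|I|^{-1/2}$, which tends to 0. The expected sign of the full sum thus tends to 0, a contradiction. ☒

THEOREM 5. For every constant $\gamma>0$ there are a constant $c$ and a Boolean function $g_k(x)$, computable from $k$ and $x$ in polynomial time, with the following property. For every set $T$ of at least $N^c$ points, at most $N^c$ messages $k$ satisfy
$$|\mathbf E_T\,g_k|\ge\gamma,$$
and a deterministic algorithm finds all of them from $T$ in time $\mathrm{poly}(N,|T|)$.

Proof: Take $w$ from Lemma 4 and the functions $\xi_{k,i}$ from Lemma 3. Define
$$g_k=\mathrm{sgn}(\xi_{k,1}+\dots+\xi_{k,t}).$$
For large $N$, the two lemmas give $|\mathbf E_Tg_k|<\gamma$ for every $k\notin\Lambda(T)$. The algorithm evaluates each listed message on $T$ and retains those that qualify. (Here and below, the constant $\gamma$ is taken to be rational.) The finitely many small values of $N$ are covered by increasing $c$. ☒

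A distribution of min-entropy $\log N^c$, with $c$ an integer, is a mixture of uniform distributions on sets of $N^c$ points. Hence, if $k$ and $x$ are independent and each has min-entropy $\log(N^c/\gamma)$, then $|\mathbf E\,g_k(x)|\le2\gamma$. So $g$ is a two-source extractor for entropy $O(\log N)$ with error $\gamma$. For learning we use the following form of the theorem.

COROLLARY 6. For every constant $\gamma>0$, the function $g$ of Theorem 5 has the following property for some constant $c$. Given any set $T$ of at least $N^c$ points and any labels $y:T\to\{\pm1\}$, one can find, in deterministic polynomial time, every $k$ such that $g_k$ agrees with $y$ on at least a $1/2+\gamma$ fraction of $T$. There are at most $N^c$ such $k$.

Proof: Split $T$ into $T^+$ and $T^-$ according to the labels. The agreement condition says that $\mathbf E_T[yg_k]\ge2\gamma$. So one of the two parts, $T'$, satisfies
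$$\frac{|T'|}{|T|}\,|\mathbf E_{T'}g_k|\ge\gamma.$$
Both factors are then at least $\gamma$. Apply Theorem 5 to each part of size at least $\gamma|T|$, test the resulting messages, and increase $c$ as needed. ☒

## V. Learning from a Faulty Preamble

Fix $0<\gamma<1/2$. In this section $g$ is the function of Corollary 6 for the constant $\gamma/2$. Let $m=N^c$ be the corresponding bound, with $c$ an integer large enough that $m\ge8/\gamma^2$. The lesson for the circuit $C_k$ is $g_k$.

Definition: A distribution on points is *spread* if no point has probability above $1/(2m^2)$.

LEMMA 7. Suppose $D'$ is spread and $\Pr_{D'}[h(x)\ne g_k(x)]\le1/2-\gamma$. From the preamble $h$ and $m\lceil\log(1/\delta)\rceil$ unlabeled samples of $D'$, one can compute in polynomial time a list of at most $m\lceil\log(1/\delta)\rceil$ messages that contains $k$ with probability at least $1-\delta$.

Proof: Draw $m$ points. If they are distinct, label them with $h$ and apply Corollary 6. A repeated point occurs with probability at most $\binom m2/(2m^2)\le1/4$. By Hoeffding's inequality, the fraction of correct labels is below $1/2+\gamma/2$ with probability at most $\exp(-m\gamma^2/2)<1/4$. So one trial lists $k$ with probability at least $1/2$. Take the union of the lists from $\lceil\log(1/\delta)\rceil$ trials. ☒

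In parts 2 and 3 of the next theorem, the labels of $D$ are arbitrary. When they are the values of $C_k$, the term $\mathrm{err}_D(C_k)$ vanishes.

THEOREM 8. For every constant $0<\gamma<1/2$, there are learners that run in time $\mathrm{poly}(N,1/\epsilon,1/\delta)$ and achieve the following for every $k$, with probability at least $1-\delta$.

1. Given examples labeled by $g_k$, drawn from any distribution, the first learner outputs a circuit of error at most $\epsilon$.
2. Let $D'$ and $h$ be as in Lemma 7, and let $D$ be any distribution on labeled examples. Given $h$, unlabeled samples of $D'$, and $O(\epsilon^{-2}\log(N/\delta))$ examples from $D$, the second learner outputs a circuit of error at most $\mathrm{err}_D(C_k)+\epsilon$.
3. Let $D$ and $h$ be arbitrary, and put $\eta=\Pr_D[h(x)\ne g_k(x)]$. Given $h$ and examples from $D$, the third learner outputs a circuit of error at most
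$$\mathrm{err}_D(C_k)+\frac{\eta}{1-2\gamma}+\epsilon.$$

Proof: For part 1, consider an on-line learner that memorizes examples until it has seen $m$ distinct points. It then applies Corollary 6, obtaining a list that contains $k$. From then on it predicts by a majority of the listed lessons that remain consistent. It makes at most $m+\log m$ mistakes and takes polynomial time per example. The standard conversion of a mistake bound to Valiant's model [19] finishes this part.

For part 2, apply Lemma 7 with $\delta/2$, and output the listed circuit with the least empirical error. Hoeffding's inequality and a union bound over the list give the stated number of examples.

For part 3, put $\tau=\epsilon/(2m^2)$. Draw $\lceil\tau^{-1}\ln(4/(\tau\delta))\rceil$ examples, and let $H$ be the set of points seen. With probability at least $1-\delta/4$, the set $H$ contains every point of probability at least $\tau$. Assume it does. Let $\mu$ be the probability of the complement of $H$. If $\mu\ge\epsilon$, the distribution $D'$ of $x$ conditioned on $x\notin H$ is spread.

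Draw polynomially many further examples, enough that, if $\mu\ge\epsilon$, at least $m\lceil\log(4/\delta)\rceil$ of them fall outside $H$ with probability at least $1-\delta/4$. Run the procedure of Lemma 7, with $\delta/4$, on the points that do. If there are too few, use the empty list. Add the two constant functions to the resulting list of circuits.

Let $\mathcal F$ be the family of functions that are arbitrary on $H$ and equal some member of the list outside $H$. Then $\log|\mathcal F|$ is polynomially bounded. Empirical error can be minimized over $\mathcal F$ in polynomial time, by taking the majority label at each point of $H$ and the best list member elsewhere. With polynomially many fresh examples, the minimizer has error within $\epsilon/2$ of the best in $\mathcal F$, with probability at least $1-\delta/4$.

It remains to bound that best error. If $\mu\ge\epsilon$ and $h$ has error at most $1/2-\gamma$ on the lesson under $D'$, then $C_k\in\mathcal F$, outside the failure events already counted. Otherwise either $\mu<\epsilon$ or $\eta\ge\mu(1/2-\gamma)$. In these cases consider the function that equals $C_k$ on $H$ and the better constant elsewhere. Its error is at most
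$$\mathrm{err}_D(C_k)+\frac\mu2\ \le\ \mathrm{err}_D(C_k)+\max\Big\{\frac\epsilon2,\ \frac{\eta}{1-2\gamma}\Big\}.$$
☒

Thus the error need not double when it passes from the lesson to the target. The factor can be any constant greater than 1. The next theorem shows that it cannot be less than 1. Its case $\eta=1/2$ also shows that the preamble is needed, and that the threshold $1/2$ in part 2 is the right one.

THEOREM 9. Suppose one-way functions exist. Fix any assignment of Boolean lessons to circuits, and rational constants $0<\epsilon<\eta\le1/2$. No polynomial time learner reaches error at most $\eta-\epsilon$, with probability $2/3$, for all circuits, all distributions, and all preambles of error at most $\eta$ on the lesson. This holds even when all examples are correctly labeled.

Proof: By [10,14] there is a pseudorandom family of Boolean functions on $\{0,1\}^n$ with polynomial size circuits. Let $D$ choose the point $0^n$ with probability $1-2\eta$, and a uniform point otherwise. There are four Boolean functions that are constant outside $\{0^n\}$. Whatever the lesson is, one of these four differs from it with probability at most $\eta$ under $D$.

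Suppose the learner exists. Given an oracle for a function, run the learner with each of the four preambles, using the oracle to label examples. Estimate the error of each output on $n$ fresh examples, and accept if some estimate is at most $\eta-\epsilon/2$. For a member of the family, this test accepts with probability at least $2/3-o(1)$. For a truly random function, the uniformly chosen test points are distinct and new with probability $1-o(1)$, and their labels are then independent fair signs. So the test accepts with probability $o(1)$. This contradicts pseudorandomness. ☒

## VI. Parallel Lessons

An analogy between parallel learning and secret sharing was pointed out in [1]. Here it can be made exact, with faulty preambles and a different distribution for each lesson.

THEOREM 10. Fix $0<\gamma<1/2$, a constant $r$, and a family $\mathcal A$ of nonempty subsets of $[r]$ that is closed under supersets. A randomized polynomial time trainer can turn any message $k$ into $r$ lessons $g_{k_1},\dots,g_{k_r}$, each learnable in polynomial time, with the following properties.

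1. If $S\notin\mathcal A$, the distribution of $(k_i)_{i\in S}$ depends only on the length of $k$.
2. Let the preambles $h_1,\dots,h_r$ and the distributions $D_1,\dots,D_r$ be arbitrary, possibly depending on all the lessons. Call $i$ *passed* if $D_i$ is spread (for messages of length $2^rs$) and $h_i$ differs from $g_{k_i}$ with probability at most $1/2-\gamma$ under $D_i$. Suppose the set of passed indices is in $\mathcal A$. Then a polynomial time algorithm, given the preambles and unlabeled samples, lists $k$ with probability at least $1-\delta$. It need not be told which indices are passed.

Proof: We share $k$ in the standard way for a general access structure (see [15]). Independently for each $S\in\mathcal A$, write $k$ as the exclusive or of $|S|$ strings, uniform subject to this condition, and give one to each member of $S$. Let $k_i$ be the concatenation of the strings given to $i$, padded to length $2^rs$. A set outside $\mathcal A$ misses a member of every set in $\mathcal A$, so the strings it holds are independent and uniform. This proves part 1.

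For part 2, run the procedure of Lemma 7 with $\delta/r$ for every $i$. With probability at least $1-\delta$, the list for each passed $i$ contains $k_i$. For each $S\in\mathcal A$, try every choice of one entry from each list indexed by $S$, and output the corresponding exclusive or. Since $r$ is constant, there are polynomially many choices, and one of them yields $k$. ☒

## VII. Smaller Advantages

So far the labels have been better than chance by a constant. In this section the advantage is $1/N$, where $N\ge n+s$ is any sufficiently large parameter and the lesson may depend on $N$. We first let an adversary choose the points and the error rate at each point, with the errors themselves independent.

THEOREM 11. There are an absolute constant $c$, a Boolean function $g_k(x)$ computable in time $\mathrm{poly}(N)$, and a deterministic decoder with the following property. Fix any $k$ and any set $T$ of at least $N^c$ points. Let the labels $y(x)$, for $x\in T$, be independent, with $\Pr[y(x)=g_k(x)]\ge1/2+1/N$ for each $x$. Then, in time $\mathrm{poly}(N,|T|)$, the decoder outputs at most $N^c$ messages, which include $k$ with probability at least $1-2^{-N}$.

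Proof: Apply Lemma 3 with $w=4$ and with $N^7$ in place of $N$, so that $t\ge N^7$. Put $Z=\sum_i\xi_{k,i}$ and $g_k=\mathrm{sgn}\,Z$. Split $T$ into $T^+$ and $T^-$ by label. The decoder outputs $\Lambda(T)$, together with $\Lambda(T')$ for each part $T'$ of size at least $|T|/t$. For large $c$, all these sets are large enough for Lemma 3.

At each point, $y(x)Z(x)$ lies in $[-t,t]$ and has expectation at least $2|Z(x)|/N$. By Hoeffding's inequality,
$$\mathbf E_T[yZ]\ge\frac2N\,\mathbf E_T|Z|-1\tag{1}$$
except with probability $\exp(-|T|/(2t^2))\le2^{-N}$. Suppose (1) holds and $k$ is not output.

The votes are then 4-typical on $T$. Let $Z_I$ be their sum over the corresponding set $I$. Expanding the powers gives $\mathbf E_TZ_I^2\ge t/2$ and $\mathbf E_TZ_I^4\le4t^2$. By Hölder's inequality,
$$\mathbf E_T|Z_I|\ge\frac{(\mathbf E_TZ_I^2)^{3/2}}{(\mathbf E_TZ_I^4)^{1/2}}\ge\frac{\sqrt t}6.$$
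Hence $\mathbf E_T|Z|\ge\sqrt t/7$ for large $N$, and (1) gives $\mathbf E_T[yZ]\ge\frac27t^{5/14}-1$.

On a part $T'$ of size at least $|T|/t$ the votes are also typical, so $|\mathbf E_{T'}Z|\le t^{1/3}+1$. A smaller part contributes at most 1 to $\mathbf E_T[yZ]$. Thus $\mathbf E_T[yZ]\le t^{1/3}+2$. Since $5/14>1/3$, the two estimates conflict for large $N$. ☒

For adversarial errors we replace majority by a more resilient function, at a cost in time.

THEOREM 12. There are an absolute constant $c$ and a Boolean function $g_k(x)$, computable in time $\mathrm{poly}(N)$, with the following property. Put $K=2^{(\log N)^c}$. Given a set $T$ of at least $K$ points, one can find every $k$ with $|\mathbf E_Tg_k|\ge1/N$ deterministically in time $\mathrm{poly}(K,|T|)$. There are at most $K$ such $k$.

Proof: We use two more known results. By [7], explicit $w$-non-malleable extractors exist for all $w$, with $d$ and $\kappa$ polynomial in $w\log(n/\theta)$. By [8], for every constant $\beta>0$ and all large $t$, there are $w=(\log t)^{O(1)}$ and a polynomial time Boolean function $R$ on $\{\pm1\}^t$ with the following property. Suppose a random vector $\xi$ has a set of at least $t-t^{1-\beta}$ coordinates, any $w$ of which are $t^{-w-1}$-close to uniform. Then $|\mathbf E\,R(\xi)|\le t^{-\Omega(1)}$.

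Take $\beta$ from Lemma 1. Choose $v=O(\log N)$ and $t=2^v$ so that $2^{\beta v}\ge N$ and the last bound is below $1/N$. Put $\rho=2^{-w}t^{-w-1}$ and $\theta=\rho\,2^{-2v-1}$. Then $d$ and $\kappa$ are polylogarithmic in $N$, and we take $K>2^\kappa$. As in Lemma 3, we may assume $\kappa<n$, so that $d\ge2v$. Apply Lemma 1 with $e=d-v$, and define
$$g_k(x)=R\Big(\big(\chi_{(a,\,\mathrm{Samp}(k,a))}(x)\big)_{a\in\{0,1\}^v}\Big).$$

Compute the suspect seeds and the set $J$ of their last $e$ bits. By Lemma 2, $J$ has density at most $2^{-v}$. Compute the list of Lemma 1. The time and the list size are within the stated bounds for a suitable $c$.

If $k$ is not listed, at most $t^{1-\beta}$ of its $t$ distinct seeds are suspect. Among any $w$ of the other coordinates, every nonempty product has average at most $\rho$ in absolute value. By Fourier inversion, those $w$ coordinates are $2^w\rho$-close to uniform. Hence $|\mathbf E_Tg_k|<1/N$, and testing the listed messages completes the algorithm. ☒

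The splitting argument of Corollary 6 turns this into a quasi-polynomial time decoder for arbitrary labels with agreement $1/2+1/N$.

## VIII. Other Consequences and Open Problems

Corollary 6 bears on erasure codes. Given $s$ and $0<\epsilon<1/2$, let $n$ be least such that $\epsilon2^n\ge(n+s)^c$, and encode $k$ by the table of $g_k$. The result is an explicit binary code of rate $\epsilon/\mathrm{poly}(s,\log(1/\epsilon))$. It can be list decoded in polynomial time when a $1-\epsilon$ fraction of its positions are erased and a $1/2-\gamma$ fraction of the rest are wrong, for constant $\gamma$. For any constant $\lambda>0$, the rate exceeds $\epsilon^{1+\lambda}$ once $\epsilon$ is below a suitable inverse polynomial in $s$. Rate $\epsilon^2$ was identified as a barrier for explicit binary erasure codes in [12], and was passed in [4] without an efficient decoder. Our lists, of size $\mathrm{poly}(s,\log(1/\epsilon))$, are longer than those of [4].

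Lemma 7 gives a version of the Goldreich–Levin theorem for very defective public randomness, with constant advantage. Let $F$ be one-way against polynomial size circuits, and take $s=n$. Let $k$ be uniform, and let $x$ be drawn independently from any spread distribution. Suppose a polynomial size circuit predicts $g_k(x)$ from $F(k)$ and $x$ with probability $1/2+2\gamma$. For at least a $\gamma$ fraction of the messages $k$, it succeeds with probability at least $1/2+\gamma$ over $x$. For each of these, Lemma 7 lists $k$ with probability at least $1/2$. Fixing the best sample gives a circuit that inverts $F$ with probability $\gamma/2$, which is impossible for large $n$.

The main question left open is whether adversarial errors can be handled in time polynomial in $1/\gamma$ as well as in $n$ and $s$. Theorem 11 achieves this only for independent errors. We also do not know whether the list size can be made polynomial in $n$ alone, or the number of points nearly linear in $s$, while keeping an efficient decoder. The exponents in our construction are large, and we have made no attempt to reduce them.

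## IX. Conclusions

For every constant error, there is an explicit two-source extractor for logarithmic entropy that can be list decoded in polynomial time. It provides every circuit with a training sequence of one Boolean lesson in Valiant's model. Under a spread distribution, a fixed constant advantage on the lesson is enough to recover a short list containing the circuit. Under an arbitrary distribution, the error on the lesson passes to the target with a factor that can be made as close to 1 as desired, which is optimal if one-way functions exist.
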